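# Exact Worst-Case Lipschitz Constants for Least Squares Fits with Several Convex Penalties

Claude

*Autonomous unpublished manuscript*

## Intro

We ask how far a penalized least squares fit can move when its penalty parameters change. Let $T$ be the training sample and $D$ a finite set of covariates, with sizes $n_T,n_D$ and empirical norms $\|\cdot\|_T,\|\cdot\|_D$. Let $g=\hat g(\cdot|\boldsymbol\lambda)$ and $\tilde g=\hat g(\cdot|\tilde{\boldsymbol\lambda})$ be fits at two points of $\Lambda=[\lambda_{min},\lambda_{max}]^J$, where $\lambda_{min}>0$. Write

$$h=\tilde g-g,\qquad t=\max_j|\log(\tilde\lambda_j/\lambda_j)|\le\|\tilde{\boldsymbol\lambda}-\boldsymbol\lambda\|_2/\lambda_{min}.$$

The notes [1] prove a Lipschitz bound on $h$ for additive models, assuming twice-differentiable convex penalties and an added ridge term $\frac w2\|\cdot\|_D^2$. For several penalties on one function they reach only Hölder exponent $1/2$, and they leave total variation open.

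We identify the property of a penalty that decides whether the fitted values are Lipschitz without a ridge, uniformly over designs. A *penalty* will mean a finite convex function $P\ge0$ on a real vector space, with $P(0)=0$. Its *profile* along a nonzero linear functional $\ell$ is the convex function

$$\pi_\ell(m)=\inf\{P(f):\ell(f)=m\}.$$

**Definition.** $P$ has *order* $v\ge1$ if $u\mapsto\pi_\ell(u^{1/v})$ is convex on $[0,\infty)$ for every $\ell\neq0$. The supremum of the orders of $P$ is denoted $v(P)$.

For example, the $v$-th power of any seminorm has order $v$, whether or not it is differentiable. For penalties of order $v>1$ and no ridge, we prove

$$\|h\|_T\le\frac{\|y\|_T}{4\sqrt{v-1}}\;t .$$

Conversely, for every penalty $P$ on $\mathbb R^k$, the best constant over all linear additive designs is exactly $1/(4\sqrt{v(P)-1})$. Our bounds away from the training points use either the ridge or uniform convexity of the penalty.

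**Earlier work.** The closest published result is by Feng and Simon [2]. Their general Lipschitz lemmas for additive models need a lower bound on the Hessian and, for nonsmooth penalties, conditions on "local optimality spaces". For one parameter, Lipschitz continuity of the fitted values is known; see Bungert and Burger [3]. The recent papers [4, 5] also treat one penalty parameter, and give local Lipschitz stability of the minimizers under conditions involving the design. We know of no earlier characterization, or exact constant, for several parameters.

## Document Outline

1. **Additive model.** We prove the Lipschitz bounds for penalties of order $v>1$, and then the converse.
2. **Multiple penalties for a single model.** The Hölder bound of [1] becomes a Lipschitz bound.
3. **Nonsmooth penalties.** For first-order total variation with no ridge, the worst-case constant on $n$ training points is at most $1$ for one component, of order $n$ for two, and exponential in $n$ for three or more.
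4. **Examples.** These include a ridge-free sup-norm bound for $L^p$ Sobolev penalties, $1<p\le2$.

Throughout, $\mathcal G$ is a convex set containing $0$ in a vector space $\mathcal F$. Except in Theorem 2, we assume that minimizers exist on $\Lambda$. They need not be unique, and any choice is allowed. Subgradients are linear functionals on $\mathcal F$. All penalties are finite, so the subdifferential sum rule holds by the Hahn–Banach theorem.

## 1 Additive Model

Let $g=(g_1,\dots,g_J)$ range over $\mathcal G\subseteq\mathcal F=\prod_j\mathcal F_j$, and for $w\ge0$ define

$$\hat g(\cdot|\boldsymbol\lambda)\in\arg\min_{g\in\mathcal G}\ \frac12\Big\|y-\sum_{j=1}^Jg_j\Big\|_T^2+\sum_{j=1}^J\lambda_j\Big(P_j(g_j)+\frac w2\|g_j\|_D^2\Big).$$

Inside an empirical norm or inner product, or a sup norm, $g$ stands for $\sum_jg_j$.

**Theorem 1.** Suppose every $P_j$ has order $v>1$.

**(a)** If $w=0$, then
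$$\|h\|_T\le\frac{\|y\|_T}{4\sqrt{v-1}}\;t .$$

**(b)** Let $w=0$. Suppose a seminorm $|\cdot|_*$ on $\mathcal F$ and a number $\gamma>0$ satisfy
$$\sum_j(\tilde s_j-s_j)(h)\ge\gamma|h|_*^2$$
for any two fits $g,\tilde g$ with parameters in $\Lambda$ and any subgradients $s_j,\tilde s_j$ of $P_j$ at these fits. Then
$$|h|_*\le\frac{\|y\|_T}{2\sqrt{(v-1)\gamma\lambda_{min}}}\;t .$$

**(c)** If $w>0$ and $\bar v=\min(v,2)$, then the bound in (a) holds with $\bar v$ in place of $v$, and
$$\Big(\sum_j\|h_j\|_D^2\Big)^{1/2}\le\frac{\|y\|_T}{2\sqrt{(\bar v-1)w\lambda_{min}}}\;t .$$

In terms of $\|\tilde{\boldsymbol\lambda}-\boldsymbol\lambda\|_2$, the constant in (c) scales as $w^{-1/2}\lambda_{min}^{-3/2}$. The constant in [1] scales as $w^{-1}\lambda_{min}^{-5/2}$ and also grows with $J$, $\lambda_{max}$ and $n_D/n_T$. Penalties that have only order one are covered in Section 3.

### Proof

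We regard each $P_j$ as a penalty on all of $\mathcal F$, which preserves its order by Lemma B (Appendix). The additive structure is not used again until Step 5.

**1. Write the optimality conditions**

Let $r=y-g$ and $\tilde r=y-\tilde g$ be the training residuals. There are subgradients $s_j\in\partial P_j(g)$ and a linear functional $\nu$ with

$$\langle r,\cdot\rangle_T=\sum_j\lambda_js_j+\nu,\qquad \nu(f)\le\nu(g)\quad\text{for all }f\in\mathcal G.$$

Taking $f=0$ gives $\nu(g)\ge0$. Define $\tilde s_j,\tilde\nu$ in the same way at $\tilde g$, and put

$$a_j=s_j(g),\quad\tilde a_j=\tilde s_j(\tilde g),\quad b_j=s_j(\tilde g),\quad\tilde b_j=\tilde s_j(g).$$

The subgradient inequality at $0$ gives $a_j\ge P_j(g)\ge0$. Moreover

$$\sum_j\lambda_ja_j\le\langle y-g,g\rangle_T\le\tfrac14\|y\|_T^2,\tag{1}$$

and likewise at $\tilde g$.

**2. Bound the training norm**

Define

$$U=\langle r,\tilde g\rangle_T+\langle\tilde r,g\rangle_T,\qquad Z=\langle r,g\rangle_T+\langle\tilde r,\tilde g\rangle_T .$$

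Since $r-\tilde r=h$ and $(r+\tilde r)+(g+\tilde g)=2y$ on $T$,

$$U-Z=\|h\|_T^2,\qquad U+Z=\langle r+\tilde r,g+\tilde g\rangle_T\le\|y\|_T^2 .$$

Lemma A (Appendix), with $K=K_v(t)=\exp\big(t^2/(8(v-1))\big)$, gives

$$\lambda_jb_j+\tilde\lambda_j\tilde b_j\le K(\lambda_ja_j+\tilde\lambda_j\tilde a_j).$$

Also $\nu(\tilde g)+\tilde\nu(g)\le\nu(g)+\tilde\nu(\tilde g)\le K(\nu(g)+\tilde\nu(\tilde g))$. Adding these inequalities gives $U\le KZ$, which is the same as $(K+1)(U-Z)\le(K-1)(U+Z)$. Therefore

$$\|h\|_T^2\le\frac{K-1}{K+1}\|y\|_T^2=\tanh\Big(\frac{\log K}{2}\Big)\|y\|_T^2 .\tag{2}$$

Part (a) follows from $\tanh x\le x$. This step used the existence of minimizers only at $\boldsymbol\lambda$ and $\tilde{\boldsymbol\lambda}$.

**3. Bound $|h|_*$ for nearby parameters**

Let $E_j=(\tilde s_j-s_j)(h)=a_j+\tilde a_j-b_j-\tilde b_j\ge0$. By Step 1,

$$0\le U-Z\le\sum_j\big[\lambda_j(b_j-a_j)+\tilde\lambda_j(\tilde b_j-\tilde a_j)\big].$$

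Put $c_j=\frac12\min(\lambda_j,\tilde\lambda_j)$, $\mu_j=\lambda_j-c_j$ and $\tilde\mu_j=\tilde\lambda_j-c_j$. Adding $\sum_jc_jE_j$ to both sides gives

$$\sum_jc_jE_j\le\sum_j\big[\mu_j(b_j-a_j)+\tilde\mu_j(\tilde b_j-\tilde a_j)\big].$$

The ratio of the larger of $\mu_j,\tilde\mu_j$ to the smaller is at most $2e^t-1\le e^{2t}$. Also $\mu_j\le(1-e^{-t}/2)\lambda_j$ and $\tilde\mu_j\le(1-e^{-t}/2)\tilde\lambda_j$. Lemma A and (1) now give

$$\frac{\gamma\lambda_{min}}2|h|_*^2\le\big(K_v(2t)-1\big)\Big(1-\frac{e^{-t}}2\Big)\frac{\|y\|_T^2}2=(1+O(t))\frac{t^2\|y\|_T^2}{8(v-1)}$$

as $t\to0$. The $O(t)$ term depends only on $t$ and $v$.

**4. Add up small steps**

Divide the segment from $\log\boldsymbol\lambda$ to $\log\tilde{\boldsymbol\lambda}$ into $N$ equal parts, and choose a fit at each division point. Apply Step 3 to each part, use the triangle inequality, and let $N\to\infty$. This proves (b).

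**5. Include the ridge**

Treat $P_j$ and $\frac w2\|g_j\|_D^2$ as two penalties that share the weight $\lambda_j$. By Lemma B, all $2J$ penalties have order $\bar v$. The weights remain shared along the segment in Step 4, so Steps 1–4 apply.

The ridge terms contribute $w\sum_j\|h_j\|_D^2$ to the sum of the $E$'s, and the other terms are nonnegative. Taking $\gamma=w$ and $|h|_*^2=\sum_j\|h_j\|_D^2$ proves (c). ∎

### The exact constant

Fix a penalty $P$ on $\mathbb R^k$. Consider the additive models with $w=0$, unconstrained linear components $g_j(x)=x_j^\top\theta_j$, and penalties $P(\theta_j)$. Let

$$L^*(P)=\sup\frac{\|h\|_T}{t\,\|y\|_T}.$$

The supremum is over all $J$, all training samples with $y\ne0$, and all $\boldsymbol\lambda\ne\tilde{\boldsymbol\lambda}$ in $(0,\infty)^J$ at which minimizers exist.

**Theorem 2.** For every penalty $P$ on $\mathbb R^k$,

$$L^*(P)=\frac1{4\sqrt{v(P)-1}}\in[0,\infty].$$

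The supremum is unchanged if we require $J=n_T=2$. In particular, it is finite if and only if $P$ has some order $v>1$.

### Proof

Theorem 1(a) gives the upper bound. For the lower bound, suppose that $L>0$ satisfies $\|h\|_T\le Lt\|y\|_T$ in all these models with $J=n_T=2$. It suffices to show that $P$ has order $v=1+1/(16L^2)$.

**1. Build a regression problem from two subgradients**

We construct the problem from a Gram matrix, a device familiar from performance estimation [6]. Take $s\in\partial P(\theta)$, $\tilde s\in\partial P(\tilde\theta)$ and $\mu,\tilde\mu>0$. Put $t=|\log(\mu/\tilde\mu)|$ and

$$U=\mu s(\tilde\theta)+\tilde\mu\tilde s(\theta),\qquad Z=\mu s(\theta)+\tilde\mu\tilde s(\tilde\theta)\ge0 .$$

Suppose $U>Z$. Then $\mathbb R^2$ has a basis $r,\tilde r$ with $\|r\|_T^2=\|\tilde r\|_T^2=U$ and $\langle r,\tilde r\rangle_T=Z$. Set $y=r+\tilde r$, and define design matrices $X_1,X_2:\mathbb R^k\to\mathbb R^2$ by

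$$\langle r,X_1\cdot\rangle_T=\langle\tilde r,X_2\cdot\rangle_T=\mu s,\qquad\langle\tilde r,X_1\cdot\rangle_T=\langle r,X_2\cdot\rangle_T=\tilde\mu\tilde s .$$

The vector $X_1\theta+X_2\tilde\theta$ has inner product $Z$ with $r$ and $U$ with $\tilde r$, so it equals $\tilde r$. Hence $(\theta,\tilde\theta)$ has residual $r$ and satisfies the optimality conditions for $\boldsymbol\lambda=(\mu,\tilde\mu)$. In the same way, $(\tilde\theta,\theta)$ has residual $\tilde r$ and is optimal for $\tilde{\boldsymbol\lambda}=(\tilde\mu,\mu)$.

Here $\|h\|_T^2=2(U-Z)$ and $\|y\|_T^2=2(U+Z)$. So, whenever $U>Z$,

$$\frac{U-Z}{U+Z}=\frac{\|h\|_T^2}{\|y\|_T^2}\le\frac{t^2}{16(v-1)} .\tag{3}$$

**2. Pass to a profile**

Fix $\ell\ne0$ and write $\pi=\pi_\ell$. Let $0<m_1<m_2$ be points where $\pi$ is differentiable, with slopes $0<\tau_1\le\tau_2$.

The infimum defining $\pi$ need not be attained. For $\eta>0$, let $\pi^\eta$ be the profile of $P+\frac\eta2\|\cdot\|_2^2$, and let $\theta_i^\eta$ attain $\pi^\eta(m_i)$. The Lagrange condition gives $\tau_i^\eta\in\partial\pi^\eta(m_i)$ with

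$$\tau_i^\eta\ell-\eta\theta_i^\eta\in\partial P(\theta_i^\eta).$$

As $\eta\downarrow0$, we have $\pi^\eta\downarrow\pi$ pointwise. Bounding $\tau_i^\eta$ between difference quotients shows that $\tau_i^\eta\to\tau_i$. Also

$$\tfrac\eta2\|\theta_i^\eta\|_2^2\le\pi^\eta(m_i)-\pi(m_i)\to0,$$

and so $\eta\langle\theta_1^\eta,\theta_2^\eta\rangle\to0$.

Use these two points and subgradients in Step 1, with $\mu/\tilde\mu=e^t$. Then

$$U-Z\to(\mu\tau_1-\tilde\mu\tau_2)(m_2-m_1),\qquad U+Z\to(\mu\tau_1+\tilde\mu\tau_2)(m_1+m_2).$$

With $\epsilon=\log(m_2/m_1)$ and $\delta=\log(\tau_2/\tau_1)$, inequality (3) yields

$$\tanh\frac{t-\delta}2\,\tanh\frac\epsilon2\le\frac{t^2}{16(v-1)}\qquad\text{for all }t>0.$$

When $t\le\delta$, this holds without (3), because the left side is nonpositive.

**3. Choose $t$**

Take $t=2(v-1)\epsilon$. For small $\epsilon$ we obtain

$$\tanh\frac{t-\delta}2\le\frac{(v-1)\epsilon}2+O(\epsilon^3),\qquad\text{so}\qquad\delta\ge(v-1)\epsilon-O(\epsilon^3).$$

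The implied constants depend only on $v$. Sum this inequality over finer and finer partitions of an interval by points of differentiability. It follows that $\pi'(m)/m^{v-1}$ is nondecreasing where $\pi'>0$. On $(0,\infty)$ the derivative can vanish only on an initial interval, so the ratio is nondecreasing throughout. By Lemma B(i), $P$ has order $v$. ∎

## 2 Multiple penalties for a single model

Now let all the penalties act on one function:

$$\hat g(\cdot|\boldsymbol\lambda)\in\arg\min_{g\in\mathcal G}\ \frac12\|y-g\|_T^2+\sum_{j=1}^J\lambda_j\Big(P_j(g)+\frac w2\|g\|_D^2\Big).$$

Section 2 of [1] takes $P_j=N_j^{v_j}$, with $N_j$ a smooth seminorm and $v_j>1$. It bounds the *square* $\|h\|_D^2$ by a multiple of $\|\tilde{\boldsymbol\lambda}-\boldsymbol\lambda\|_2$ for nearby parameters. These penalties have order $\min_jv_j$. The next theorem therefore removes the square, the smoothness and the restriction to nearby parameters.

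**Theorem 3.** Suppose every $P_j$ has order $v>1$, and let $\bar v=\min(v,2)$. If $w>0$, then

$$\|h\|_D\le\frac{\|y\|_T}{2\sqrt{(\bar v-1)Jw\lambda_{min}}}\;t .$$

If $w=0$, then parts (a) and (b) of Theorem 1 hold for this model. The constant in (a) cannot be lowered, even when $J=2$ and the penalties are $v$-th powers of seminorms.

### Proof

**1. Upper bounds**

Steps 1–4 in the proof of Theorem 1 apply unchanged. For $w>0$, separate the ridge terms as in Step 5. Together they contribute $Jw\|h\|_D^2$, so we may take $\gamma=Jw$ and $|\cdot|_*=\|\cdot\|_D$.

**2. Sharpness**

The functions $x_1\theta_1+x_2\theta_2$, with penalties $|\theta_1|^v$ and $|\theta_2|^v$, form both a single model and an additive model. Apply Theorem 2 and Lemma B(iv). ∎

## 3 Nonsmooth penalties

The results above allow nonsmooth penalties of order $v>1$. A nonzero seminorm, however, has $v(P)=1$. We first record what holds for all penalties, and then turn to total variation.

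**Proposition.** Let the $P_j$ be arbitrary penalties.

**(a)** In both models, and for all $w\ge0$, we have $\|h\|_T^2\le\tanh(t/2)\|y\|_T^2$. For each $t>0$, equality occurs for a lasso with two separately weighted coefficients and $y\neq0$.

**(b)** In the additive model, suppose $w>0$, $T\subseteq D$ and $\mathcal G=\prod_j\mathcal G_j$. Let $C$ bound the optimal value of the criterion on $\Lambda$. Then
$$\Big(\sum_j\|h_j\|_D^2\Big)^{1/2}\le\frac{\sqrt{2Cn_D/n_T}}{w\lambda_{min}^2}\,\|\tilde{\boldsymbol\lambda}-\boldsymbol\lambda\|_2 .$$

Part (b) is a standard monotonicity estimate. We include it because it recovers the additive bound of [1] for penalties of any order.

### Proof

(a) Inequality (2) holds with $K=K_1(t)=e^t$. For equality, use the construction in Step 1 of Theorem 2 with $P=|\cdot|$, $\theta=0$, $\tilde\theta=1$, $s=\tilde s=1$ and $\mu=e^t\tilde\mu$. Then $U=\mu$ and $Z=\tilde\mu$.

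(b) Let $s_j,\tilde s_j$ be the subgradients of $P_j+\frac w2\|\cdot\|_D^2$ supplied by optimality in the $j$-th component. They satisfy

$$\lambda_js_j(h_j)\ge\langle r,h_j\rangle_T,\qquad\tilde\lambda_j\tilde s_j(h_j)\le\langle\tilde r,h_j\rangle_T,\qquad(\tilde s_j-s_j)(h_j)\ge w\|h_j\|_D^2 .$$

Hence $w\lambda_j\|h_j\|_D^2\le\langle(\lambda_j/\tilde\lambda_j)\tilde r-r,h_j\rangle_T$. Summing over $j$ gives

$$\|h\|_T^2+w\sum_j\lambda_j\|h_j\|_D^2\le\sum_j\frac{\lambda_j-\tilde\lambda_j}{\tilde\lambda_j}\langle\tilde r,h_j\rangle_T .$$

Now use $\|\tilde r\|_T^2\le2C$, $\|h_j\|_T^2\le(n_D/n_T)\|h_j\|_D^2$ and the Cauchy–Schwarz inequality. ∎

### Total variation

Consider the unconstrained additive model with $w=0$, where $g_j$ is a function of the $j$-th scalar covariate and $P_j(g_j)=\mathrm{TV}(g_j)$. Theorem 2 does not settle this case, because the observations are point evaluations rather than arbitrary linear functionals.

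Let $L(n,J)$ be the supremum of $\|h\|_T/(t\|y\|_T)$ over training samples of size $n$ with $y\ne0$, and over distinct positive parameter vectors.

**Theorem 4.** For $n\ge6$,

$$L(n,1)\le1,\qquad\frac{n-5}4\le L(n,2)\le2n,\qquad1.3^{\,n-9}\le L(n,J)\le nJ^{(n+1)/2}\quad(J\ge3).$$

The lower bounds hold for designs with no tied covariate values.

### Proof

Only ratios matter, so we use Euclidean norms and absorb a factor $n$ into $\boldsymbol\lambda$.

**1. Express the residual as a projection**

Let

$$\mathcal C(\boldsymbol\lambda)=\Big\{r\in\mathbb R^n:\ \sum_ir_i=0,\ \ \Big|\sum_{i:\,x_{ij}\le c}r_i\Big|\le\lambda_j\ \text{ for all }j,c\Big\}.$$

By summation by parts, these are exactly the vectors with $\sum_ir_ig_j(x_{ij})\le\lambda_j\mathrm{TV}(g_j)$ for all $j$ and $g_j$. By linear programming duality, the least total penalty that produces a given fitted vector is the support function of $\mathcal C(\boldsymbol\lambda)$ at that vector. Moreau's decomposition then shows that the residual is the projection of $y$ onto $\mathcal C(\boldsymbol\lambda)$. In particular $\|r\|_2\le\|y\|_2$.

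**2. Prove the upper bounds**

We use the classical method of bounding sensitivity by subdeterminants; compare [7]. Move along the straight segment from $\boldsymbol\lambda$ to $\tilde{\boldsymbol\lambda}$ in unit time, so that $|\dot\lambda_j/\lambda_j|\le\rho:=e^t-1$. As in any strictly convex parametric quadratic program, $r$ is continuous and piecewise affine. Subdivide so that the active constraints are constant on each open piece.

On one piece, the active constraints of covariate $j$ cut the sample into consecutive blocks. The sum of $r$ over such a block $B$ is a fixed multiple of $\lambda_j$, so

$$\sum_{i\in B}\dot r_i=\frac{\dot\lambda_j}{\lambda_j}\sum_{i\in B}r_i .$$

Write these equations as $M\dot r=\beta$, where the rows of $M$ are the block indicators. Each column of $M$ contains $J$ ones, and

$$\|\beta\|_1\le J\rho\|r\|_1\le J\rho\sqrt n\,\|y\|_2 .$$

By optimality, $y-r$ lies in the row space of $M$ throughout the piece. So does $\dot r$, which is therefore the minimum-norm solution of $Mz=\beta$.

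If $J=1$, then $\dot r$ is $\dot\lambda_1/\lambda_1$ times an orthogonal projection of $r$, and $\|\dot r\|_2\le\rho\|y\|_2$.

In general, apply Cramer's rule to a nonsingular submatrix of maximal size. Its determinant is a nonzero integer. We get a solution with $\|z\|_\infty\le\Delta\|\beta\|_1$, where $\Delta\geq1$ bounds the absolute values of the minors of $M$ of order at most $n-1$. Thus

$$\|\dot r\|_2\le nJ\Delta\rho\|y\|_2 .$$

Hadamard's inequality allows $\Delta=J^{(n-1)/2}$. For $J=2$, the matrix $M$ is the incidence matrix of a bipartite multigraph. It is totally unimodular, so $\Delta=1$.

Integrate along the segment. Then subdivide as in Step 4 of Theorem 1 to replace $e^t-1$ by $t$.

**3. Reduce the lower bounds to a construction**

A design without ties is a choice of $J$ orderings of the sample. Cut each ordering into consecutive blocks, and let $\boldsymbol\lambda^\delta=(1+\delta,1,\dots,1)$. Suppose that the block indicators span $\mathbb R^n$. Suppose also that, for all small $\delta\ge0$, a vector $r^\delta=r^0+\delta z$ lies in $\mathcal C(\boldsymbol\lambda^\delta)$ and has partial sum $\pm\lambda_j^\delta$ at every cut, with signs independent of $\delta$. We claim that

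$$L(n,J)\ge\|z\|_2/\|r^0\|_2 .\tag{4}$$

The outward normals at the cuts, together with $\pm(1,\dots,1)$, generate a full-dimensional cone. This cone lies in the normal cone of $\mathcal C(\boldsymbol\lambda^\delta)$ at $r^\delta$. Choose $f$ in its interior and put $y=r^0+\epsilon f$, with $\epsilon>0$.

For small $\delta$, the vector $y-r^\delta=\epsilon f-\delta z$ remains in the cone. Hence $r^\delta$ is the residual at $\boldsymbol\lambda^\delta$. Letting $\delta\to0$ and then $\epsilon\to0$ proves (4).

**4. Construct a design with two components**

First let $n=2m+2$ with $m$ odd. For $i\le m$, put $r_i^\delta=1+i\delta$ if $i$ is odd and $r_i^\delta=1-(i-1)\delta$ if $i$ is even. Put $r^\delta_{m+1}=-m\delta$, and extend by $r^\delta_{n+1-i}=-r^\delta_i$.

The blocks of covariate 1 are $\{1\},\{2,3\},\{4,5\},\dots,\{n\}$. Order them as follows:

- first $(1)$, with sum $1+\delta$;
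- then $(m+1,m+2)$, with sum $0$;
- then the remaining pairs, alternating between sums $-2(1+\delta)$ and $2(1+\delta)$;
- last $(n)$.

The blocks of covariate 2 are $\{1,2\},\{3,4\},\dots,\{n-1,n\}$. Order them as follows:

- first $(m+1,m)$, with sum $1$;
- then all other pairs except $\{m+2,m+3\}$, alternating between sums $-2$ and $2$;
- last $(m+3,m+2)$, with sum $-1$.

Every cut has partial sum $\pm\lambda_j^\delta$. The partial sums inside blocks are $O(\delta)$, except for one that equals $\lambda_1^\delta-m\delta$. So $r^\delta$ is feasible for small $\delta\ge0$. The indicators of $\{1\},\{1,2\},\{2,3\},\dots$ span $\mathbb R^n$. Finally,

$$\|r^0\|_2^2=2m,\qquad\|z\|_2^2\ge2\Big(m^2+\sum_{i=1}^m(i-1)^2\Big)\ge\frac{2m^3}3 ,$$

so (4) gives $L(n,2)\ge m/\sqrt3$.

For other $n$, add at most three observations with $r_i^\delta=0$. Make each a singleton block, placed just after the first block in both orderings. Then $m\ge(n-5)/2$, and the stated bound follows.

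**5. Construct a design with three components**

Label the observations $0,1,\dots,m+1$, where $m=n-2$. Let $e_k=0$ for $k\le0$, $e_1=1$, and $e_k=e_{k-1}+e_{k-5}$ for $k\ge2$. Since $e_1=\dots=e_5=1$ and $1.3^5\le1.3^4+1$, induction gives $e_k\ge1.3^{k-5}$ for $k\ge1$. Put

$$r_0^\delta=1,\qquad r_k^\delta=(-1)^{k-1}e_k\delta\quad(1\le k\le m),\qquad r_{m+1}^\delta=-\sum_{k=0}^mr_k^\delta .$$

For $2\le k\le m$, let $B_k=\{k,k-1,k-5\}\cap\{1,\dots,m\}$. The recurrence says that $r^\delta$ sums to zero over $B_k$.

Assign $B_k$ to the covariate $j\in\{1,2,3\}$ with $j\equiv k\pmod 3$. Distinct blocks can meet only if their indices differ by $1$, $4$ or $5$, so the blocks assigned to one covariate are disjoint. Observation $1$ can belong only to $B_2$ and $B_6$, and neither is assigned to covariate 1.

Order each covariate as follows:

- first the block $(1,0)$ for covariate 1, or the block $(0)$ for covariates 2 and 3;
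- then its blocks $B_k$, listing the negative entries of each block first;
- last, one block consisting of $m+1$ followed by all unused observations.

Every cut has partial sum $\lambda_j^\delta$. Inside a block $B_k$, the partial sums lie between $\lambda_j^\delta-O(\delta)$ and $\lambda_j^\delta$. Inside the first and last blocks they are $O(\delta)$. So $r^\delta$ is feasible for small $\delta\geq0$.

The indicators of $\{0\},\{0,1\},B_2,\dots,B_m$ and the whole sample form a triangular basis. Hence (4) gives

$$L(n,3)\ge e_m/\sqrt2\ge1.3^{\,n-9}.$$

For $J>3$, repeat the third ordering. ∎

## 4 Examples

**Smoothness is neither necessary nor sufficient.** The nondifferentiable penalty $\|\theta\|_1^2$ has $L^*(P)=1/4$, exactly as ridge regression does. The analytic penalty $\sqrt{1+\theta^2}-1$ has a bounded derivative, so Lemma B(i) gives $v(P)=1$ and $L^*(P)=\infty$.

**Squared total variation.** With $P_j=\mathrm{TV}^2$, Theorem 1 gives $\|h\|_T\le t\|y\|_T/4$ for every design and every $J$, in contrast with Theorem 4. Any total variation fit with weights $\mu_j$ and nonconstant components is also a fit for the squared penalties, with $\lambda_j=\mu_j/(2\,\mathrm{TV}(\hat g_j))$. This follows by bounding the square below by its tangent line. Such changes of exponent are known; see [3, 8].

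**Sobolev penalties without a ridge.** Let the covariates lie in $[0,1]^J$, take $w=0$ and $y\ne0$, and let

$$P_j(g_j)=\int_0^1|g_j^{(k_j)}(x)|^p\,dx,\qquad1<p\le2,\quad k_j\ge1 .$$

These penalties have order $p$. Here $a_j=pP_j(g_j)$, so (1) shows that every fit satisfies

$$\|g_j^{(k_j)}\|_p\le R:=\Big(\frac{\|y\|_T^2}{4p\lambda_{min}}\Big)^{1/p}.$$

Write $f=g_j^{(k_j)}$ and $e=h_j^{(k_j)}$. Since $\|f+\tau e\|_p\le R$ for $\tau\in[0,1]$, Hölder's inequality gives

$$E_j=p(p-1)\int_0^1\!\!\int_{\{e\ne0\}}|f+\tau e|^{p-2}e^2\,dx\,d\tau\ge p(p-1)R^{p-2}\|e\|_p^2 .$$

Theorem 1(b), with $\gamma=p(p-1)R^{p-2}$, now yields

$$\Big(\sum_j\|h_j^{(k_j)}\|_p^2\Big)^{1/2}\le\frac{R}{p-1}\,t .$$

Suppose that $\|Q\|_\infty\le\kappa\|Q\|_T$ for all additive polynomials $Q$ of degree less than $k_j$ in $x_j$. Such a $\kappa$ exists whenever the training points determine these polynomials, and $\kappa=1$ works if all $k_j=1$. By Taylor's formula, $h$ is uniformly within $\sum_j\|h_j^{(k_j)}\|_p$ of such a polynomial. Combining this with Theorem 1(a),

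$$\|h\|_\infty\le\Big(\frac{\kappa\|y\|_T}{4\sqrt{p-1}}+\frac{(1+\kappa)\sqrt J\,R}{p-1}\Big)\,t .$$

This is a pointwise Lipschitz bound of the kind required in Assumption 1 of [2]. Unlike the bound in Example 2 of [2], which treats $p=k_j=2$, it does not involve the smallest gap between covariate values.

**The ridge factor.** Take $J=1$, $P_1=0$ and $\mathcal G=\{c\phi:c\in\mathbb R\}$. Let $y=\phi$ on $T$, with $\|\phi\|_T=1$ and $\|\phi\|_D^2=1/(w\lambda_{min})$. Then $\hat c=1/(1+\lambda/\lambda_{min})$. At $\lambda=\lambda_{min}$, the derivative of the fit in $\log\lambda$ has $D$-norm $1/(4\sqrt{w\lambda_{min}})$. So for $\bar v=2$, Theorem 1(c) is sharp up to a factor of at most $2$.

## 5 Appendix

### Lemma A: Comparing two subgradients

Let $P$ have order $v\ge1$, and let $s\in\partial P(g)$ and $\tilde s\in\partial P(\tilde g)$. Put $a=s(g)$, $\tilde a=\tilde s(\tilde g)$, $b=s(\tilde g)$ and $\tilde b=\tilde s(g)$. If $\mu,\tilde\mu>0$ and $|\log(\mu/\tilde\mu)|\le t$, then

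$$\mu b+\tilde\mu\tilde b\le K_v(t)\,(\mu a+\tilde\mu\tilde a),$$

where $K_1(t)=e^t$ and $K_v(t)=\exp\big(t^2/(8(v-1))\big)$ for $v>1$.

### Proof

**1. The case $v=1$**

The subgradient inequality gives $a\ge P(g)\ge0$, $\tilde a\ge P(\tilde g)\ge0$, and

$$b\le a+P(\tilde g)-P(g),\qquad\tilde b\le\tilde a+P(g)-P(\tilde g).$$

So each of $b$, $\tilde b$ and $b+\tilde b$ is at most $a+\tilde a$. Hence the positive parts satisfy $b_++\tilde b_+\le a+\tilde a$. The claim follows from $\max(\mu,\tilde\mu)\le e^t\min(\mu,\tilde\mu)$.

**2. Strengthen the subgradient inequality when $v>1$**

We show that some $x\ge0$ satisfies

$$b\le ax,\qquad P(\tilde g)-P(g)\ge\frac av(x^v-1).\tag{5}$$

If $s=0$, then $a=b=P(g)=0$ and $x=0$ works. Otherwise let $\varphi(u)=\pi_s(u^{1/v})$. This function is finite and convex, with $\varphi(0)=0$. The subgradient inequality gives

$$\varphi(u)\ge P(g)+u^{1/v}-a,\qquad\text{with equality at }u=a^v.$$

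If $a=0$, we would have $u^{1/v}\le\varphi(u)\le u\varphi(1)$ on $[0,1]$, which is impossible. So $a>0$.

The convex function $\varphi$ touches a differentiable function from above at the interior point $a^v$. The derivative of that function is therefore a subgradient of $\varphi$, and

$$\varphi(u)\ge P(g)+\frac{a^{1-v}}v(u-a^v)\qquad\text{for all }u\ge0.$$

Since $P(\tilde g)\ge\varphi(b_+^v)$, the choice $x=b_+/a$ satisfies (5).

**3. Compare two power means**

Define $\tilde x$ symmetrically. Adding the two versions of (5) gives $ax^v+\tilde a\tilde x^v\le a+\tilde a$. If $a+\tilde a=0$, then $b,\tilde b\le0$ and we are done.

Otherwise, let the random variable $W$ equal $\mu$ with probability $a/(a+\tilde a)$, and $\tilde\mu$ with the remaining probability. With $q=v/(v-1)$, Hölder's inequality gives

$$\mu b+\tilde\mu\tilde b\le\mu ax+\tilde\mu\tilde a\tilde x\le(a+\tilde a)(\mathbb EW^q)^{1/q},\qquad\mu a+\tilde\mu\tilde a=(a+\tilde a)\,\mathbb EW .$$

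It remains to bound a ratio of power means, as in the inequalities of Kantorovich and Specht. We use the argument behind Hoeffding's lemma. Let $\psi(z)=\log\mathbb EW^z$. Then $\psi(0)=0$, and $\psi''$ is the variance of $\log W$ under a tilted law, so $\psi''\le t^2/4$. Hence

$$\frac{\psi(q)}q-\psi(1)=\int_0^1\big(\psi'(qz)-\psi'(z)\big)\,dz\le\frac{(q-1)t^2}8=\frac{t^2}{8(v-1)} .\qquad∎$$

### Lemma B: Computing orders

(i) $P$ has order $v$ if and only if, for every $\ell\ne0$, the ratio $\pi_\ell'(m)/m^{v-1}$ is nondecreasing over the points $m>0$ where $\pi_\ell$ is differentiable.

(ii) Every penalty has order $1$. A penalty of order $v$ has every order in $[1,v]$.

(iii) If $N$ is a penalty, then $N^v$ has order $v$.

(iv) If $P\ne0$ is positively homogeneous of degree $v$, then $v(P)=v$.

(v) If $P_j$ has order $v$ on $\mathcal F_j$, then $g\mapsto P_j(g_j)$ has order $v$ on $\prod_i\mathcal F_i$.

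### Proof

Every profile is finite, convex and nonnegative, and vanishes at $0$.

(i) The function $\pi_\ell(u^{1/v})$ is continuous on $[0,\infty)$ and locally Lipschitz on $(0,\infty)$. Its derivative at $u=m^v$ is $\pi_\ell'(m)/(vm^{v-1})$.

(ii) The first claim is convexity of the profile. For the second, multiply the nonnegative ratio in (i) by a nonnegative power of $m$.

(iii) If $\pi$ is a profile of $N$, the corresponding profile of $N^v$ is $\pi^v$. The ratio in (i) is $v(\pi(m)/m)^{v-1}\pi'(m)$, a product of nonnegative nondecreasing functions.

(iv) Homogeneity gives $\pi_\ell(m)=\pi_\ell(1)m^v$ for $m\geq0$. Let $\ell$ be a subgradient at a point $f$ with $P(f)>0$. Then $\ell(f)>0$ and $\pi_\ell(\ell(f))=P(f)$, so $\pi_\ell(1)>0$. Now apply (i).

(v) If $\ell$ is nonzero on some other factor, the profile vanishes identically. Otherwise it is a profile of $P_j$. ∎
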